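\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{Assumption}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ro}{\mathsf{r}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\eps}{\epsilon}

\title{Dimension-free risk formulas for ridge and ridgeless regression\\ with a variance profile}
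\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic equivalents for least squares with a variance profile are usually justified by a lower bound on the smallest singular value of the design. For sparse profiles this singular value can tend to zero. We show that the equivalents remain accurate, with an error that does not depend on the dimensions. We consider a random effect model and a design with independent entries whose standardized laws have bounded densities and bounded moments. The fixed-point equation of any profile defines a killed random walk. If its expected lifetime is bounded and its largest transition probability $v$ is small, then the expected excess risk for isotropic test data equals its deterministic equivalent up to a relative error $O(v)$. This holds for ridge parameters up to the optimal one, including the minimum norm estimator. In particular, when $p/n$ is bounded away from one, every quasi doubly stochastic profile whose normalized variances are at most $1/d$, with $d$ large enough, follows the classical double descent curve up to $O(1/d)$. Here $d$ may stay fixed as $n,p\to\infty$, and the order $1/d$ is optimal. The main step is a dimension-free bound on the moments of the inverse Gram matrix, which we prove by giving the observations auxiliary random weights.
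\end{abstract}

\section{Introduction}

Consider linear regression with $n$ observations of $p$ independent and identically distributed (iid) predictors, signal strength $\alpha^2$ and noise variance $\sigma^2$. When $n$ and $p$ are large and $c=p/n$, the predictive risk of the minimum norm least-squares estimator is close to the double descent curve \cite{HMRT}
\begin{equation}\label{eq:dd}
r_0^{\mathrm{iid}}=\sigma^2+\begin{cases}\sigma^2\dfrac{c}{1-c}&\text{if }c<1,\\[2mm]
\alpha^2\Big(1-\dfrac1c\Big)+\dfrac{\sigma^2}{c-1}&\text{if }c>1.\end{cases}
\end{equation}
Bigot, Dabo and Male \cite{BDM} asked which parts of this picture survive when each entry of the design has its own variance. For bounded variances and a fixed ridge parameter $\lambda>0$, they expressed the risk through a system of $n+p$ fixed-point equations. For variances that are also bounded below, they computed the limit of this expression as $\lambda\to0$. It is \eqref{eq:dd} for quasi doubly stochastic profiles, and it can have several peaks for other profiles.

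The fixed-point equations make sense for every profile, including those in which each observation involves a fixed number of variables. It is much less clear that they then describe the ridgeless risk. This risk is a negative moment of the sample spectrum. In a large sparse design, unlikely local configurations occur somewhere and create eigenvalues close to zero, and these could dominate the risk. We prove that, under an explicit stability condition, they do not.

The model is that of \cite{BDM}. We observe $y=X\beta_*+\varepsilon\in\RR^n$, where
\[
X=(\gamma_{ij}Z_{ij})\in\RR^{n\times p},\qquad s_{ij}=\gamma_{ij}^2/n,
\]
and $\Gamma=(\gamma_{ij}^2)$ is a deterministic matrix with nonnegative entries. Put
\[
\widehat\Sigma=X^\top X/n,\qquad Q=(\widehat\Sigma+\lambda I_p)^{-1},\qquad \widetilde Q=(XX^\top/n+\lambda I_n)^{-1}.
\]
The ridge estimator is $\hat\theta_\lambda=QX^\top y/n$. Its limit $\hat\theta_0$ as $\lambda\downarrow0$ is the minimum norm least-squares estimator. The predictive risk is $\hat r_\lambda=\EE[(\tilde y-\tilde x^\top\hat\theta_\lambda)^2\mid X]$, where $\tilde y=\tilde x^\top\beta_*+\tilde\varepsilon$ and the test vector $\tilde x$ is centered with covariance $\widetilde S=\diag(\tilde\gamma_1^2,\dots,\tilde\gamma_p^2)$. Two assumptions are in force throughout.

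\begin{hypothesis}\label{hyp:beta}
The variables $X,\beta_*,\varepsilon,\tilde x,\tilde\varepsilon$ are independent and centered, with $\EE\beta_*\beta_*^\top=\frac{\alpha^2}{p}I_p$, $\EE\varepsilon\varepsilon^\top=\sigma^2I_n$ and $\EE\tilde\varepsilon^2=\sigma^2$, where $\alpha,\sigma>0$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:Z}
The $Z_{ij}$ are independent, centered and of variance one. They have densities bounded by $K_0$, and $\EE|Z_{ij}|^q\le K_q$ for all $q\ge1$.
\end{hypothesis}

All constants may depend on the sequence $(K_q)$. None depends on $n$ or $p$. By \cite[Lemma 3.1]{BDM},
\begin{equation}\label{eq:risk}
\hat r_\lambda=\sigma^2+\frac{\alpha^2}{p}\,\lambda^2\Tr[\widetilde SQ^2]+\frac{\sigma^2}{n}\Tr[\widetilde S(Q-\lambda Q^2)],\qquad\lambda>0,
\end{equation}
and, as also shown there, this is minimal at $\lambda_*=\sigma^2p/(\alpha^2n)$.

\subsection{Main contributions}

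To every profile and every $\lambda>0$ we attach a killed random walk on the rows and columns of $X$. Let $v$ be its largest transition probability and $L$ its largest expected lifetime. Our results hold when $L\le L_0$ and $v$ is below a threshold depending on $L_0$. Nothing else is assumed about the sizes of the variances, their zero pattern or the dimensions.

\begin{itemize}
\item[(a)] The expected diagonal entries of the resolvent and the expected degrees of freedom equal their deterministic equivalents up to a relative error $O(v)$ (Theorem~\ref{thm:res}).
\item[(b)] The same is true of the expected excess risk when $\widetilde S=I_p$ and $0\le\lambda\le\lambda_*$. Corresponding bounds hold for all diagonal $\widetilde S$ and all $\lambda$ (Theorems~\ref{thm:risk} and~\ref{thm:zero}).
\item[(c)] If $p/n$ is bounded away from one, formula \eqref{eq:dd} holds in expectation with error $O(\max s_{ij})$ for every quasi doubly stochastic profile with small enough $\max s_{ij}$ (Corollary~\ref{cor:ds}). For Gaussian designs with a fixed ratio $p/n<1$, the error has exact order $1/d$ on every biregular graph of large degree $d$ (Proposition~\ref{prop:sharp}).
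\item[(d)] The risk curves of block profiles, with or without zero blocks, persist when the blocks are thinned regularly to a large fixed degree, away from finitely many linear relations between the block sizes (Corollary~\ref{cor:block}).
\end{itemize}

All of this rests on a bound for the moments of the diagonal of an inverse Gram matrix (Theorem~\ref{thm:neg}). Its proof needs no spectral gap, and it does not require the underlying graph to be a band or to be locally a tree.

\subsection{Organisation of the paper}

Section~\ref{sec:related} discusses earlier work and recalls the fixed-point equations. The theorems are stated in Section~\ref{sec:main} and applied to classes of profiles in Section~\ref{sec:ex}. Section~\ref{sec:conc} describes what remains open. The proofs are in the Appendix.

\section{Related works}\label{sec:related}

\subsection{High-dimensional linear regression from the random matrix perspective}

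For iid rows, the limiting risks of ridge and ridgeless regression are computed in \cite{DW,HMRT}. Cheng and Montanari \cite{CM} replaced the proportional limit by non-asymptotic bounds with multiplicative errors, and we adopt this point of view. With iid rows, each predictor is seen $n$ times. In our setting it may be seen a bounded number of times.

\subsection{Linear regression for independent but non-identically distributed data}

Ridge regression with a variance profile is studied in \cite{BDM} and, through approximate message passing, in \cite{BHX}. Multiple descent caused by heterogeneous data is also the subject of \cite{MD}. The closest later work is that of Huang, Ye, Laha and Austern \cite{HYLA}. For Gaussian designs, they allow zeros in the profile, let $\lambda$ tend to zero at a restricted rate, and locate the peaks by means of maximum matchings. They assume $s_{ij}=O(1/n)$ and a quantitative connectivity condition, so that their profiles are dense. We treat $\lambda=0$ itself and allow bounded degrees, but we do not study the peaks.

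\subsection{Variance profiles in random matrix theory}

Hachem, Loubaton and Najim \cite[Theorem 2.4]{HLN} proved that the system
\begin{equation}\label{eq:dyson}
\frac1{T_j}=\lambda+\sum_{i=1}^ns_{ij}t_i,\qquad \frac1{t_i}=1+\sum_{j=1}^ps_{ij}T_j,\qquad\lambda>0,
\end{equation}
has a positive solution with $T_j=\int(x+\lambda)^{-1}\mu_j(dx)$, where each $\mu_j$ is a probability measure on $[0,\infty)$. We write $T=\diag(T_j)$ and $\widetilde T=\diag(\widetilde T_i)$, with $\widetilde T_i=t_i/\lambda$. For dense profiles these are the deterministic equivalents of $Q$ and $\widetilde Q$. Local laws and a spectral gap at zero for dense profiles are proved in \cite{AEK}. The matrix $\Pi$ defined below is a version of the rescaled variance operator used there to study stability.

Sharp bounds on extreme singular values are available for sparse profiles \cite{BBvH,DZ} when the degrees are at least logarithmic in the dimension. This restriction is unavoidable. If each column has $d=o(\log p)$ Gaussian entries with $s_{ij}=1/d$, then the smallest diagonal entry of $\widehat\Sigma$ tends to zero in probability, and so does its smallest eigenvalue.

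Two ideas from elsewhere enter our proof. Rows of a matrix can be down-weighted so that no leverage score is large; see \cite{CLMMPS} for a deterministic construction. We use random weights instead. We control them by integration by parts, in the spirit of the Ward identities of \cite{DSZ}.

\section{Main results}\label{sec:main}

\subsection{A killed random walk}

Let $V$ be the disjoint union of the row indices and the column indices. The letters $i$ and $j$ denote a row and a column, and $x,y$ denote arbitrary elements of $V$. Set
\begin{equation}\label{eq:pi}
\pi_{ij}=s_{ij}t_iT_j,\qquad\delta_i=t_i,\qquad\delta_j=\lambda T_j,\qquad
\Pi=\begin{pmatrix}0&\pi\\\pi^\top&0\end{pmatrix}.
\end{equation}
The system \eqref{eq:dyson} says exactly that
\begin{equation}\label{eq:stoch}
\delta_x+\sum_y\Pi_{xy}=1,\qquad x\in V.
\end{equation}
Thus $\Pi$ is the transition matrix of a symmetric walk that is killed at $x$ with probability $\delta_x>0$.

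\begin{definition}
We put $v=v(\lambda)=\max_{i,j}\pi_{ij}$ and $L=L(\lambda)=\|(I-\Pi)^{-1}\one\|_\infty$.
\end{definition}

For iid rows, $v\le1/n$ and $L$ is comparable to $(1-\frac1n\sum_j(1-\delta_j)^2)^{-1}$, the usual factor by which the variance is amplified near an interpolation threshold. In general, $1/v$ plays the role of a local sample size.

Let $\one_\ro$ and $\one_\co$ be the indicators of the rows and of the columns. Products of vectors are entrywise. Then $h=(I-\Pi)^{-1}(\delta\one_\ro)$ gives the probability $h_x$ that the walk started at $x$ is killed at a row. Differentiating \eqref{eq:dyson} shows that the derivative of $(\log t,\log T)$ with respect to $\log\lambda$ is $-(I+\Pi)^{-1}(\delta\one_\co)$. Since the walk is bipartite, this reads
\begin{equation}\label{eq:logder}
\frac{d\log t_i}{d\log\lambda}=1-h_i,\qquad\frac{d\log T_j}{d\log\lambda}=-(1-h_j).
\end{equation}
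The equivalent of the risk in \cite{BDM} is obtained by replacing $Q$ by $T$ and $Q^2$ by $-dT/d\lambda$ in \eqref{eq:risk}. It is therefore
\begin{equation}\label{eq:req}
r_\lambda=\sigma^2+\frac{\alpha^2}{p}\sum_j\tilde\gamma_j^2\,\lambda T_j(1-h_j)+\frac{\sigma^2}{n}\sum_j\tilde\gamma_j^2\,T_jh_j .
\end{equation}
We denote by $\mathcal B_\lambda$ and $\mathcal V_\lambda$ the second and third terms (bias and variance) in the case $\widetilde S=I_p$.

\subsection{The diagonal of the resolvent and the degrees of freedom}

The first result is the core of the paper. It requires no lower bound on the regularization $\delta_j$.

\begin{theorem}\label{thm:neg}
For each integer $q\ge1$ and each $L_0\ge1$ there are $v_0,C>0$ with the following property. Let $\pi_{ij}\ge0$ and $\delta_x>0$ satisfy \eqref{eq:stoch}, with $L\le L_0$ and $v\le v_0$. Let $Y=(\sqrt{\pi_{ij}}Z_{ij})$ and $\delta_\co=\diag(\delta_j)$. Then, for every $j$,
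\[
\EE\Big[\big((\delta_\co+Y^\top Y)^{-1}\big)_{jj}^{\,q}\Big]\le C .
\]
The same bound holds after deleting any fixed set of at most $q$ rows of $Y$.
\end{theorem}

Here is the difficulty. When $\delta_\co$ vanishes, the $j$-th diagonal entry is the inverse squared distance from column $j$ to the span of the other columns. Its moments are finite only if the orthogonal complement of that span has many directions on the support of column $j$. One can produce such directions by deleting several rows. An induction that deletes several rows per column, however, eventually makes the matrix singular. We avoid this induction by giving the rows random weights, with a density involving a small negative power of the weighted determinant. For every realization of $Y$, these weights keep most leverage scores away from one. Since the power is small, conditioning on the weights hardly changes the law of a given row or column.

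Write $\|\cdot\|_q$ for the $L^q$ norm. The normalized degrees of freedom and their equivalent are $\widehat{df}=1-\frac\lambda p\Tr Q$ and $df=1-\frac\lambda p\Tr T$.

\begin{theorem}\label{thm:res}
For all $q,L_0\ge1$ there are $v_0,C>0$ such that, for every profile and every $\lambda>0$ with $L\le L_0$ and $v\le v_0$,
\[
\Big\|\frac{Q_{jj}}{T_j}-1\Big\|_q\le C\sqrt v,\qquad\Big|\frac{\EE Q_{jj}}{T_j}-1\Big|\le Cv,\qquad\big|\EE\,\widehat{df}-df\big|\le Cv\,df .
\]
The first two bounds also hold for $\widetilde Q_{ii}/\widetilde T_i$.
\end{theorem}

\subsection{The predictive risk for $\lambda>0$}

\begin{theorem}\label{thm:risk}
For all $q,L_0\ge1$ there are $v_0,C>0$ such that, for every profile and every $\lambda>0$ with $L\le L_0$ and $v\le v_0$,
\begin{align}
|\EE\hat r_\lambda-r_\lambda|&\le Cv\,\|\widetilde S\|\Big(\frac{\alpha^2}{p}\lambda\Tr T+\mathcal V_\lambda\Big),\label{eq:mean}\\
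\|\hat r_\lambda-r_\lambda\|_q&\le C\sqrt v\,\|\widetilde S\|\Big(\frac{\alpha^2}{p}\lambda\Tr T+\frac{\sigma^2}{n}\min\{\Tr T,\Tr\widetilde T\}\Big).\label{eq:Lq}
\end{align}
\end{theorem}

Note that $\frac{\alpha^2}{p}\lambda\Tr T=\mathcal B_\lambda+\frac{\lambda}{\lambda_*}\mathcal V_\lambda\le\alpha^2$. For $\widetilde S=I_p$ and $\lambda\le\lambda_*$, the right side of \eqref{eq:mean} is thus at most $2Cv(r_\lambda-\sigma^2)$.

\subsection{The predictive risk for $\lambda=0$}

\begin{theorem}\label{thm:zero}
For each $L_0\ge1$ there are $v_0,C>0$ with the following property. Suppose that $L(\lambda)\le L_0$ and $v(\lambda)\le\bar v\le v_0$ for all sufficiently small $\lambda>0$. Then $r_\lambda,\mathcal B_\lambda,\mathcal V_\lambda$ have finite limits $r_0,\mathcal B_0,\mathcal V_0$ as $\lambda\downarrow0$, and the minimum norm least-squares estimator satisfies
\[
|\EE\hat r_0-r_0|\le C\bar v\,\|\widetilde S\|\,(\mathcal B_0+\mathcal V_0).
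\]
\end{theorem}

\section{Examples of variance profiles}\label{sec:ex}

If $\delta_x\ge\delta_0$ for all rows, or for all columns, then $\Pi^2\one\le1-\delta_0$, and hence
\begin{equation}\label{eq:oneside}
L\le2/\delta_0 .
\end{equation}
This covers the profiles that are bounded above and below, as in the ridgeless analysis of \cite{BDM}. Indeed, let $\varkappa=\max\gamma_{ij}^2/\min\gamma_{ij}^2$. Any two $t_i$, and any two $T_j$, are within a factor $\varkappa$ of each other. Moreover $\sum_i\delta_i-\sum_j\delta_j=n-p$ by \eqref{eq:stoch}. Therefore $v\le\varkappa^2/n$ and $L\le2\varkappa\max(n,p)/|n-p|$ for every $\lambda$.

\subsection{Quasi doubly stochastic profiles}

A profile is \emph{quasi doubly stochastic} if $\sum_is_{ij}=1$ for all $j$ and $\sum_js_{ij}=p/n$ for all $i$. Let $s_{\max}=\max s_{ij}$. Let $r_\lambda^{\mathrm{iid}}$ be the value of \eqref{eq:req} for $\gamma_{ij}=1$ and $\widetilde S=I_p$. Its limit at zero is \eqref{eq:dd}.

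\begin{corollary}\label{cor:ds}
For all $d_*>0$ and $q\ge1$ there are $s_0,C>0$ with the following property. If the profile is quasi doubly stochastic, $|p/n-1|\ge d_*$, $s_{\max}\le s_0$ and $\widetilde S=I_p$, then for every $\lambda\ge0$,
\[
|\EE\hat r_\lambda-r_\lambda^{\mathrm{iid}}|\le C(\alpha^2+\sigma^2)s_{\max},\qquad
\|\hat r_\lambda-r_\lambda^{\mathrm{iid}}\|_q\le C(\alpha^2+\sigma^2)\sqrt{s_{\max}} .
\]
\end{corollary}

So the double descent law holds in probability as soon as $s_{\max}\to0$, however slowly. A basic example is $s_{ij}=1/d$ on the edges of a biregular graph with column degree $d$. This includes periodic bands, block diagonal patterns and expanders. For Gaussian entries, $p<n$ and $1\ll d\ll\log p$, the ridgeless risk follows \eqref{eq:dd} although the smallest eigenvalue of $\widehat\Sigma$ tends to zero. A vanishing smallest eigenvalue, which is proposed in \cite[Section 4]{BDM} as a possible explanation of additional peaks, is therefore not enough to produce one.

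\begin{proposition}\label{prop:sharp}
In the setting of Corollary~\ref{cor:ds}, with $s_0$ small enough, suppose that the $Z_{ij}$ are Gaussian and $c=p/n<1$. Then
\[
\EE\hat r_0-r_0^{\mathrm{iid}}\ge\frac{\sigma^2c}{1-c}\Big(\frac1p\sum_{i,j}s_{ij}^2-Cs_{\max}^{3/2}\Big).
\]
\end{proposition}

On a biregular graph $\frac1p\sum s_{ij}^2=1/d$. The order $v$ in Theorem~\ref{thm:zero} thus cannot be improved.

\subsection{Block profiles}

Partition the rows into classes, and likewise the columns. We call the profile \emph{block regular of degree at least $d$} if, within each block, the row sums are equal, the column sums are equal, and each entry is at most $1/d$ times the column sum. Blocks may vanish, and the variances in different blocks may have unrelated orders of magnitude.

\begin{corollary}\label{cor:block}
Suppose that the profile is block regular of degree at least $d$. Suppose also that in every nonempty union of classes, the numbers of rows and of columns differ by at least $d_*(n+p)$, where $d_*>0$. Then $v(\lambda)\le1/d$ and $L(\lambda)\le L_0(d_*)$ for all $\lambda>0$. Hence Theorems~\ref{thm:res}, \ref{thm:risk} and~\ref{thm:zero} apply once $d\ge d_0(d_*,q)$. The equivalent $r_\lambda$ is that of the piecewise constant profile with the same block sums.
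\end{corollary}

\section{Conclusion}\label{sec:conc}

When the walk attached to a variance profile has bounded lifetime, the accuracy of the deterministic equivalents is governed by the local parameter $v$, down to $\lambda=0$. The dimensions play no role.

The results have two main limitations. The constants produced by the proof grow at least exponentially with $L_0$, so we do not describe the critical window around a divergence of the risk. We also use bounded densities. Some assumption of this kind is needed for the expected ridgeless risk: if $p<n$ and the entries have an atomless law with $\PP(|Z|<t)\ge1/\log(1/t)$ for small $t$, then $\EE\Tr\widehat\Sigma^{-1}=\infty$. The case of sign entries on graphs of bounded degree is left open.

\appendix
\section{Appendix}

\subsection{Preliminary lemmas}

Below, $z$ is a vector whose coordinates are distinct variables $Z_{ij}$. We use the standard inequalities
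\begin{equation}\label{eq:mom}
\|a^\top z\|_q\le C_q|a|,\qquad\|z^\top Az-\Tr A\|_q\le C_q\|A\|_{\HS}
\end{equation}
(Marcinkiewicz--Zygmund, and \cite[Lemma B.26]{BS}). The second gives $\|z^\top Az'\|_q\le C_q\|A\|_\HS$ for independent $z,z'$, and $\|z^\top Az\|_q\le(1+C_q)\Tr A$ for $A\succeq0$.

For $A\succeq0$, let $\Tr_kA$ be the sum of the eigenvalues of $A$ other than the $k$ largest. This \emph{trimmed trace} is monotone in $A$. By the min-max principle, if $\|J\|\le1$ and $B\succeq0$ has rank at most $q\le k$, then
\begin{equation}\label{eq:trim}
\Tr_kA\ge\Tr_k(JAJ^\top),\qquad\Tr_kA\ge\Tr A-k\|A\|,\qquad\Tr_{k-q}A\ge\Tr_k(A+B).
\end{equation}

\begin{lemma}\label{lem:small}
Let $d>0$ and $A\succeq0$.
\begin{itemize}
\item[(a)] $\EE(d+z^\top Az)^{-1/4}\le C_*(d+\Tr A)^{-1/4}$ for a constant $C_*\ge1$.
\item[(b)] For $r\ge1$ and $\eps>0$ there is $k_0=k_0(r,\eps)$ such that $\EE(d+z^\top Az)^{-r}\le(1+\eps)(d+\Tr_{k_0}A)^{-r}$.
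\end{itemize}
\end{lemma}

\begin{proof}
Let $E$ be an orthogonal projection of rank $k$. By \cite[Theorem 1.1]{RV}, the density of $Ez$ on the range of $E$ is at most $(CK_0)^k$. Hence $\PP(|Ez|^2\le tk)\le(C't)^{k/2}$. Also $\||Ez|^2/k-1\|_2\le C/\sqrt k$ by \eqref{eq:mom}. Let $c_{k,r}\ge1$ be the supremum of $\EE(k/|Ez|^2)^r$ over all such $E$ and $z$. The two estimates show that $c_{1,1/4}<\infty$ and that $c_{k,r}\to1$ as $k\to\infty$.

Let $B\preceq A$ be obtained by lowering the $k$ largest eigenvalues of $A$ to the $k$-th one (with $B=0$ if there are fewer than $k$). Then $\Tr B\ge\Tr_kA$ and $\Tr B\ge k\|B\|$. If $B\ne0$, the eigenvalues of $kB/\Tr B$ lie in $[0,1]$ and sum to $k$, so this matrix is a convex combination of projections of rank $k$. In all cases $(d+z^\top Bz)/(d+\Tr B)$ is a convex combination of $1$ and of variables $|Ez|^2/k$. By convexity, $\EE(d+z^\top Bz)^{-r}\le c_{k,r}(d+\Tr B)^{-r}$. Taking $k$ large gives (b). Taking $k=1$, for which $B=A$, gives (a).
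\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\xi=(z_1,\dots,z_m)$ consist of independent vectors as above, and let $\mu$ be a finite nonzero measure. Let $\mathcal D(\xi,u)$ be measurable and bounded below by a positive number. Assume that, in each $z_r$ separately, $\mathcal D$ is a constant plus a positive semidefinite quadratic form. Given $\xi$, draw $u$ from the probability measure proportional to $\mathcal D(\xi,u)^{-\nu}\mu(du)$, where $0<\nu\le1/16$. Then the conditional law of $\xi$ given $u$ has a density $\varrho_u$ with respect to the law of $\xi$, and
\[
\|\varrho_u\|_2^2=1+\|\varrho_u-1\|_2^2\le C_*^{16m\nu}.
\]
\end{lemma}

\begin{proof}
Expectations and norms are in $\xi$, with $u$ fixed. Integrating out one $z_r$ preserves the assumed form in the others. So $m$ applications of Lemma~\ref{lem:small}(a) give $\EE\mathcal D^{-1/4}\le C_*^m(\EE\mathcal D)^{-1/4}$. Put $w=(\mathcal D/\EE\mathcal D)^{-\nu}$. Jensen's inequality yields $\|w\|_4\le C_*^{4m\nu}$ and $\|1/w\|_4\le1$.

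Let $\bar\mu$ be the probability measure proportional to $(\EE\mathcal D)^{-\nu}\mu$, and let $\bar w(\xi)=\int w\,d\bar\mu$. By convexity, $\bar w$ obeys the same two bounds. Given $\xi$, the law of $u$ is $(w/\bar w)\bar\mu$, so $\varrho_u=(w/\bar w)/\EE(w/\bar w)$. Finally, $\|w/\bar w\|_2\le C_*^{4m\nu}$ and $1/\EE(w/\bar w)\le\EE(\bar w/w)\le C_*^{4m\nu}$.
\end{proof}

We also record some Schur complement identities. Let $Y=(\sqrt{\pi_{ij}}Z_{ij})$. Given positive numbers $(d_x)_{x\in V}$, arranged in diagonal matrices $d_\ro$ and $d_\co$, put
\begin{equation}\label{eq:G}
H=\begin{pmatrix}d_\ro&Y\\-Y^\top&d_\co\end{pmatrix},\qquad G=H^{-1}.
\end{equation}
The diagonal blocks of $G$ are
\[
G_\ro=(d_\ro+Yd_\co^{-1}Y^\top)^{-1},\qquad G_\co=(d_\co+Y^\top d_\ro^{-1}Y)^{-1},
\]
and $G_{ji}=-G_{ij}$. For $U\subset V$, let $G^{(U)}$ be the inverse of $H$ with the indices in $U$ removed, padded with zeros. Let $a_x\in\RR^V$ be row or column $x$ of $Y$, placed on the side of $V$ opposite to $x$. Its covariance is $D_x=\diag(\Pi_{xy})_{y\in V}$. Then
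\begin{equation}\label{eq:schur}
\frac1{G_{xx}}=d_x+a_x^\top G^{(x)}a_x,\qquad G^{(x)}_{yy'}=G_{yy'}-\frac{G_{yx}G_{xy'}}{G_{xx}} .
\end{equation}
The same identities hold for each $G^{(U)}$. By the second one, removing $x$ decreases the diagonal block on the side of $x$ and increases the other. In both cases the change is positive semidefinite of rank at most one.

\subsection{Proof of Theorem~\ref{thm:neg}}

By \eqref{eq:mom} and H\"older's inequality, there is $C_q'$ such that any product of $q$ positive semidefinite quadratic forms in the $Z_{ij}$ has $L^2$ norm at most $C_q'$ times the product of their traces. We fix parameters in the following order. They depend only on $q$ and $L_0$.
\begin{itemize}
\item $\eps=1/(50L_0)$, $\kappa=\eps^2/4$ and $k=q+k_0(2q,\eps)$.
\item $\nu\in(0,1/16]$ satisfies $C_*^{16q\nu}\le1+\eps$ and $C_q'(C_*^{16q\nu}-1)^{1/2}\le\eps$.
\item $\ell=1/(\nu\kappa)$, $\theta=\nu\kappa/2$, and $\eta>0$ satisfies $2\eta^\theta\le\kappa^2$.
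\item $v_0$ satisfies $qv_0\le\nu\kappa$, $kv_0\le\eps^2\eta$ and $4C_q'q^2v_0\le\eps^q$.
\end{itemize}

\paragraph{Step 1: random weights.}
For $u\in[0,\infty)^n$, let $G=G(u)$ be given by \eqref{eq:G} with $d_i=e^{u_i}$ and $d_j=\delta_j$. Define
\[
\mathcal D=\det(\delta_\co+Y^\top e^{-u}Y),\qquad R_i=a_i^\top G^{(i)}a_i,\qquad P_i=e^{u_i}G_{ii}=\frac{e^{u_i}}{e^{u_i}+R_i}.
\]
Thus $1-P_i$ is the leverage score of row $i$ when the rows have weights $e^{-u}$. Write $\partial_i=\partial/\partial u_i$. Neither $R_i$ nor $\mathcal DP_i$ depends on $u_i$, the latter being the determinant with row $i$ deleted. Hence
\[
\partial_iP_i=P_i(1-P_i),\qquad\partial_i\log\mathcal D=-(1-P_i).
\]
Given $Y$, draw $u$ with density proportional to
\begin{equation}\label{eq:gibbs}
\mathcal D^{-\nu}\exp\Big(-\nu(1-\kappa)\sum_iu_i\Big).
\end{equation}
This is integrable because $\mathcal D\ge\det\delta_\co>0$. We write $\langle\cdot\rangle$ for the average over $u$ given $Y$, and $\bE=\EE\langle\cdot\rangle$. The law of $Y$ is unchanged.

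For each column $j$, set
\[
f_j=\Big(\delta_j+\Tr_k\big(D_j^{1/2}GD_j^{1/2}\big)\Big)^{-q},\qquad M_j=(\bE f_j)^{1/q}\le1/\delta_j<\infty .
\]
Only the block $G_\ro$ enters $f_j$. This block decreases in each $u_i$, and $G_\ro(u+t\one)\succeq e^{-t}G_\ro(u)$ for $t\ge0$. So $f_j$ is bounded and Lipschitz in $u$, and almost everywhere
\begin{equation}\label{eq:fder}
\partial_if_j\ge0,\qquad\sum_i\partial_if_j\le qf_j .
\end{equation}
We will derive a linear inequality for the vector $M=(M_j)$.

\paragraph{Step 2: integration by parts.}
Fix $Y$ and $j$, and write $f=f_j$. The logarithmic derivative of \eqref{eq:gibbs} in $u_i$ is $\nu(\kappa-P_i)$. If $F\ge0$ is bounded and uniformly Lipschitz in $u_i$, then
\begin{equation}\label{eq:ibp}
\langle\partial_iF\rangle+\nu\langle F(\kappa-P_i)\rangle\le0,
\end{equation}
with equality when $F$ vanishes at $u_i=0$.

First take $F=f\chi_i$ with $\chi_i=\min(u_i/\ell,1)$. Multiply the resulting equality by $\pi_{ij}$ and sum over $i$. Using $\pi_{ij}\le v$, $\sum_i\pi_{ij}\le1$ and \eqref{eq:fder}, we get
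\begin{equation}\label{eq:w1}
\Big\langle f\sum_i\pi_{ij}\chi_iP_i\Big\rangle\le\Big(\kappa+\frac{qv}{\nu}+\frac1{\nu\ell}\Big)\langle f\rangle\le3\kappa\langle f\rangle .
\end{equation}
Next take $F=fP_i^{-\theta}$. It is bounded, since $R_i\le\sum_lY_{il}^2/\delta_l$. We have $\partial_iF\ge-\theta F$ and $FP_i\le f$. So \eqref{eq:ibp} gives $(\nu\kappa-\theta)\langle F\rangle\le\nu\langle f\rangle$, that is, $\langle F\rangle\le2\langle f\rangle/\kappa$. Consequently
\begin{equation}\label{eq:w2}
\langle f\,\one\{P_i<\eta\}\rangle\le\eta^\theta\langle F\rangle\le\kappa\langle f\rangle .
\end{equation}
Put $\omega_i=(1-\chi_iP_i)\one\{P_i\ge\eta\}\in[0,1]$, and let $\Omega$ be the event $\{\sum_i\pi_{ij}(1-\omega_i)\le\eps\}$. By \eqref{eq:w1} and \eqref{eq:w2}, $\langle f\sum_i\pi_{ij}(1-\omega_i)\rangle\le\eps^2\langle f\rangle$. Markov's inequality gives, for every $Y$,
\begin{equation}\label{eq:absorb}
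\langle f\rangle\le(1-\eps)^{-1}\langle f\one_\Omega\rangle .
\end{equation}

\paragraph{Step 3: the trimmed trace on $\Omega$.}
Let $W=e^\ell+\sum_i\pi_{ij}R_i$. We have
\[
G_{ii}\ge\frac{1-\chi_iP_i}{e^\ell+R_i}.
\]
For $u_i\le\ell$ this follows from $G_{ii}=1/(e^{u_i}+R_i)$. For $u_i>\ell$ it follows from $1-P_i=R_iG_{ii}$.

Let $J$ be the diagonal contraction supported on the rows with $J_{ii}^2=\min\{1,e^{u_i}/(\eps\eta W)\}$, and let $B=JD_j^{1/2}GD_j^{1/2}J$. Since $G_\ro\preceq e^{-u}$, we have $\|B\|\le v/(\eps\eta W)$, and so $k\|B\|\le\eps/W$. Moreover
\[
J_{ii}^2G_{ii}=\min\Big\{G_{ii},\frac{P_i}{\eps\eta W}\Big\}\ge\frac{\omega_i}{e^\ell+R_i+\eps W}.
\]
On $\Omega$ we have $1-\eps\le\delta_j+\sum_i\pi_{ij}\omega_i\le1$. The Cauchy--Schwarz inequality then gives
\[
\delta_j+\Tr B\ge\frac{\delta_j}{e^\ell+\eps W}+\sum_i\frac{\pi_{ij}\omega_i}{e^\ell+R_i+\eps W}\ge\frac{(1-\eps)^2}{(1+\eps)W}\ge\frac{1-3\eps}{W}.
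\]
By \eqref{eq:trim}, $f^{1/q}\le W/(1-4\eps)$ on $\Omega$. Together with \eqref{eq:absorb}, this yields
\begin{equation}\label{eq:M1}
M_j\le\frac1{1-5\eps}\Big(e^\ell+\Big[\bE\Big(\sum_i\pi_{ij}R_i\Big)^q\Big]^{1/q}\Big).
\end{equation}

\paragraph{Step 4: averaging over a column.}
Let $I$ be a set of at most $q$ rows and let $l$ be a column. By \eqref{eq:schur},
\[
G^{(I)}_{ll}=(\delta_l+z^\top Az)^{-1},\qquad A=D_l^{1/2}G^{(I\cup\{l\})}D_l^{1/2},
\]
where $z$ is column $l$ of $Z$. The matrix $A$ depends only on $u$ and the other columns. Removing $l$ increases $G_\ro$, and then removing $I$ decreases it by a matrix of rank at most $q$. Hence $\Tr_{k-q}A\ge\Tr_k(D_l^{1/2}GD_l^{1/2})$ by \eqref{eq:trim}.

As a function of any one row or column of $Z$, the determinant $\mathcal D$ is a positive constant plus a positive semidefinite quadratic form. We may therefore apply Lemma~\ref{lem:tilt} conditionally on the other columns. With the Cauchy--Schwarz inequality and Lemma~\ref{lem:small}(b), it gives
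\begin{equation}\label{eq:col}
\bE\big(G_{ll}^{(I)}\big)^q\le(1+\eps)\,\bE(\delta_l+\Tr_{k-q}A)^{-q}\le(1+\eps)M_l^q .
\end{equation}
The right side refers to the full matrix, so deleted rows do not accumulate.

\paragraph{Step 5: averaging over rows.}
Fix rows $i_1,\dots,i_q$ and let $I=\{i_1,\dots,i_q\}$. Removing rows increases $G_\co$, so
\[
\prod_rR_{i_r}\le F:=\prod_ra_{i_r}^\top G^{(I)}a_{i_r}.
\]
Let $\bar F=\prod_r\sum_l\pi_{i_rl}G_{ll}^{(I)}$. Condition on $u$ and on the rows outside $I$. Under the original law of the rows in $I$, we have $\|F\|_2\le C_q'\bar F$, and $F$ has mean $\bar F$ if the $i_r$ are distinct. By Lemma~\ref{lem:tilt} and the choice of $\nu$, the conditional expectation of $F$ is at most $(1+\eps)\bar F$ for distinct indices, and at most $2C_q'\bar F$ in all cases.

By \eqref{eq:col} and the inequalities of H\"older and Minkowski, $\bE\bar F\le(1+\eps)\prod_r(\pi M)_{i_r}$. The tuples with a repeated index have total weight $\sum\prod_r\pi_{i_rj}\le q^2v$. Therefore
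\begin{equation}\label{eq:row}
\bE\Big(\sum_i\pi_{ij}R_i\Big)^q\le(1+\eps)^2(\pi^\top\pi M)_j^q+\eps^q\|M\|_\infty^q .
\end{equation}

\paragraph{Step 6: conclusion.}
Insert \eqref{eq:row} in \eqref{eq:M1}. Since $\eps\le1/50$ and $\pi^\top\pi$ has row sums at most one, we obtain the entrywise inequality
\[
M\le\pi^\top\pi M+(2e^\ell+11\eps\|M\|_\infty)\one .
\]
The matrix $\pi^\top\pi$ is a diagonal block of $\Pi^2$, so $\sum_{r\ge0}(\pi^\top\pi)^r\one\le L_0\one$. Iterating gives $\|M\|_\infty\le L_0(2e^\ell+11\eps\|M\|_\infty)$. As $\|M\|_\infty$ is finite, $\|M\|_\infty\le3L_0e^\ell$.

Finally, $G_\co^{(I)}(0)\preceq G_\co^{(I)}(u)$ for all $u\ge0$, and $G_\co^{(I)}(0)$ is the matrix in the theorem. The result follows from \eqref{eq:col}.\qed

\subsection{Proof of Theorem~\ref{thm:res}}\label{sec:pfres}

We prove the estimates together with one derivative, which is needed for the risk. Fix $w\in[0,1]^V$ supported on the columns. Let $G$ be given by \eqref{eq:G} with $d_x=\delta_xe^{\tau w_x}$. A dot denotes the derivative at $\tau=0$, and quantities are evaluated at $\tau=0$ unless they are being differentiated. Put $g_x=G_{xx}$ and $g_x^{(U)}=G_{xx}^{(U)}$. We may assume that $\gamma_{ij}\ge0$. Then $Y=\diag(t_i)^{1/2}XT^{1/2}/\sqrt n$, and so
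\begin{equation}\label{eq:ident}
g_i=\widetilde Q_{ii}/\widetilde T_i,\qquad g_j=Q_{jj}/T_j,\qquad\dot g_j=-\lambda\sum_lw_lQ_{jl}^2/T_j .
\end{equation}
We write $F\prec a$ if, for every $q$, we have $\|F\|_q+\|\dot F\|_q\le Ca$ whenever $v\le v_0$, where $C$ and $v_0$ depend only on $q$ and $L_0$. Such bounds can be multiplied, and averaged against the rows of $\Pi$. Each conclusion uses only finitely many exponents $q$.

\paragraph{Step 1: bounds on minors.}
Let $|U|\le3$ and $B=G_\co^{(U)}$. Let $B^\circ=(\delta_\co+Y^\top Y)^{-1}$, computed with the indices in $U$ removed. Since $\delta_i\le1$, we have $B\preceq B^\circ$. Direct differentiation gives $-B\preceq\dot B\preceq B$. Theorem~\ref{thm:neg} shows that $B_{ll}\prec1$, because removing columns only decreases the diagonal of $B^\circ$.

For $l\ne l'$, the Schur complement formula gives $B^\circ_{ll'}=-B^\circ_{ll}\,a_l^\top YB^{\circ(l)}e_{l'}$. The vector $YB^{\circ(l)}e_{l'}$ is independent of $a_l$, and its squared length is at most $B^{\circ(l)}_{l'l'}\le B^\circ_{l'l'}$. By \eqref{eq:mom}, $\|B^\circ_{ll'}\|_q\le C\sqrt v$. Hence, for any row $x$,
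\[
\|D_x^{1/2}B^\circ D_x^{1/2}\|_\HS^2=\sum_{l,l'}\Pi_{xl}\Pi_{xl'}(B^\circ_{ll'})^2
\]
is $O(v)$ in every $L^q$. Both $B$ and $\dot B$ have the form $(B^\circ)^{1/2}J(B^\circ)^{1/2}$ with $\|J\|\le1$. For any matrix $A$ of this form and any rows $x,y$, H\"older's inequality for Schatten norms gives
\[
\|D_x^{1/2}AD_y^{1/2}\|_\HS^2\le\|D_x^{1/2}B^\circ D_x^{1/2}\|_\HS\,\|D_y^{1/2}B^\circ D_y^{1/2}\|_\HS .
\]
The hypotheses of Theorem~\ref{thm:neg} are invariant under transposition, so the same argument applies to $G_\ro^{(U)}$. In summary, for $|U|\le3$ and $x,y$ on the same side,
\begin{equation}\label{eq:minor}
g_x^{(U)}\prec1,\qquad\Big\|\,\|D_x^{1/2}G^{(U)}D_y^{1/2}\|_\HS+\|D_x^{1/2}\dot G^{(U)}D_y^{1/2}\|_\HS\Big\|_q\le C\sqrt v .
\end{equation}

\paragraph{Step 2: the approximate equation.}
By \eqref{eq:schur}, \eqref{eq:mom} and \eqref{eq:minor},
\[
1/g_x=d_x+\sum_y\Pi_{xy}g_y^{(x)}+\zeta_x,\qquad\zeta_x\prec\sqrt v,\qquad\EE\zeta_x=\EE\dot\zeta_x=0 .
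\]
In particular $1/g_x\prec1$. For distinct $x,y$ on the same side, inverting a $2\times2$ Schur complement gives
\[
G_{xy}=-g_x\,g_y^{(x)}\,a_x^\top G^{(xy)}a_y\prec\sqrt v .
\]
These bounds also hold with one further index removed. For a row $i$ and a column $j$ we have $G_{ij}=-g_j\sum_{i'}G^{(j)}_{ii'}Y_{i'j}$. Here $G^{(j)}_{ii'}\prec\sqrt v$ for $i'\ne i$, and $\pi_{ij}\le v$. So $G_{ij}\prec\sqrt v$ by \eqref{eq:mom}. Now \eqref{eq:schur} shows that $g_y^{(x)}-g_y\prec v$ for $y\ne x$. Therefore
\begin{equation}\label{eq:approx}
1/g_x=d_x+(\Pi g)_x+\xi_x,\qquad\xi_x-\zeta_x\prec v .
\end{equation}

\paragraph{Step 3: stability.}
The number $S_x=\delta_x+(\Pi g)_x$ is a convex combination of $1$ and the $g_y$. Hence $1/S_x\le\delta_x+(\Pi(1/g))_x$. By \eqref{eq:approx}, $g_x=1/S_x-g_x\xi_x/S_x$. It follows that
\[
(1/g_x-1)_+\le(\Pi(g-1)_+)_x+|\xi_x|,\qquad(g_x-1)_+\le(\Pi(1/g-1)_+)_x+g_x|\xi_x|/S_x .
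\]
Add these inequalities and take $L^q$ norms. The vector $\phi_x=\|\max(g_x,1/g_x)-1\|_q$ satisfies $\phi\le\Pi\phi+C\sqrt v\,\one$. Thus $\phi_x\le CL_0\sqrt v$. (The same argument with $\xi=0$ shows that \eqref{eq:dyson} has only one positive solution for each $\lambda$.)

Define $m_x=1+\tau\dot m_x$ by
\begin{equation}\label{eq:mdot}
(I+\Pi)\dot m=-\delta w .
\end{equation}
The operator $(I+\Pi)^{-1}$ has $\ell^\infty$ norm at most $L_0$, so $\dot m$ is bounded. Differentiating \eqref{eq:approx} gives $(I+\Pi)(\dot g-\dot m)=\dot g(1-g^{-2})-\dot\xi$, whose entries are $O(\sqrt v)$ in every $L^q$. Hence
\begin{equation}\label{eq:Delta}
\Delta_x:=g_x-m_x\prec\sqrt v .
\end{equation}
By \eqref{eq:mdot}, $1/m-d-\Pi m$ vanishes to first order in $\tau$. Substituting $1/g=1/m-\Delta/m^2+\Delta^2/(m^2g)$ in \eqref{eq:approx}, we get
\[
\Delta_x/m_x^2+(\Pi\Delta)_x+\zeta_x\prec v .
\]
Take the expectation of this relation and of its derivative. We obtain $(I+\Pi)\EE\Delta=O(v)$ and $(I+\Pi)\EE\dot\Delta=2\dot m\,\EE\Delta+O(v)$. Therefore
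\begin{equation}\label{eq:EDelta}
|\EE\Delta_x|+|\EE\dot\Delta_x|\le Cv .
\end{equation}
In view of \eqref{eq:ident}, this proves the bounds on the diagonal entries.

\paragraph{Step 4: edge terms.}
Put $e_{ij}=e_{ji}=Y_{ij}G_{ji}$. The diagonal entries of $HG=GH=I$ give, for every $\tau$,
\begin{equation}\label{eq:cons}
d_xg_x+\sum_ye_{xy}=1,
\end{equation}
where $y$ runs over the side opposite to $x$. We claim that
\begin{equation}\label{eq:edge}
\EE e_{ij}=\pi_{ij}(1+O(v)),\qquad\EE\dot e_{ij}=\pi_{ij}(\dot m_i+\dot m_j+O(v)).
\end{equation}
The inverse of the submatrix of $G$ indexed by $\{i,j\}$ is
\[
\begin{pmatrix}1/g_i^{(j)}&Y_{ij}+b\\-(Y_{ij}+b)&1/g_j^{(i)}\end{pmatrix},
\]
where $b$ and $\rho:=g_i^{(j)}g_j^{(i)}$ do not depend on $Y_{ij}$. Thus $G_{ji}=\psi(Y_{ij}+b)$ with $\psi(t)=\rho t/(1+\rho t^2)$. Also $Y_{ij}+b=G_{ji}/(g_jg_i^{(j)})$, so $b\prec\sqrt v$. Write
\[
e_{ij}=Y_{ij}\psi(b)+Y_{ij}^2\int_0^1\psi'(b+tY_{ij})\,dt .
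\]
The first term and its $\tau$-derivative are centered. In the second, $\psi'(t)=\rho+\rho\,\Phi(\rho t^2)$, where $\Phi(r)=(1-r)/(1+r)^2-1$ vanishes at zero and has bounded derivative on $[0,\infty)$. Hence
\[
e_{ij}-Y_{ij}\psi(b)-Y_{ij}^2\rho\prec v\pi_{ij}.
\]
Finally $\rho-m_im_j-m_i\Delta_j-m_j\Delta_i\prec v$, so \eqref{eq:edge} follows from \eqref{eq:EDelta}.

By \eqref{eq:cons} and \eqref{eq:stoch}, $p\,\widehat{df}=\sum_{i,j}e_{ij}$ and $p\,df=\sum_{i,j}\pi_{ij}$. The bound on the degrees of freedom follows.\qed

\subsection{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:zero}}

A profile may have both an over-determined and an under-determined part. Then $\Tr T$ and $\Tr\widetilde T$ both diverge as $\lambda\downarrow0$, and summing the entrywise errors is not enough. We use \eqref{eq:cons} to move the error onto a small cut. For $\varphi\in\RR^V$ and $U\subset V$, let
\[
\mathcal E(\varphi)=\sum_i\delta_i(1-\varphi_i)^2+\sum_j\delta_j\varphi_j^2+\sum_{i,j}\pi_{ij}(\varphi_i-\varphi_j)^2,\qquad\cut(U)=\mathcal E(\one_U).
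\]

\begin{lemma}\label{lem:cut}
Let $\mathcal C=\sum_j\delta_jh_j=\lambda n\mathcal V_\lambda/\sigma^2$. Then
\[
\sum_x\min(h_x,1-h_x)^2\le L\,\mathcal C,\qquad\mathcal C\le\min_U\cut(U)\le12\sqrt L\,\mathcal C .
\]
\end{lemma}

\begin{proof}
We have $\mathcal E(\varphi)=\varphi^\top(I-\Pi)\varphi-2\sum_i\delta_i\varphi_i+\sum_i\delta_i$. So $h$ minimizes $\mathcal E$, and $\mathcal E(h)=\sum_i\delta_i(1-h_i)$. Summing the entries of $(I-\Pi)h=\delta\one_\ro$ shows that this equals $\mathcal C$. In particular $\mathcal C\le\cut(U)$ for all $U$.

Let $\varphi=\min(h,1-h)$. Then
\[
\varphi^\top(I-\Pi)\varphi=\sum_x\delta_x\varphi_x^2+\sum_{i,j}\pi_{ij}(\varphi_i-\varphi_j)^2\le\mathcal E(h).
\]
The symmetric matrix $(I-\Pi)^{-1}$ has operator norm at most $L$, which proves the first bound.

Take $U=\{x:h_x>\vartheta\}$, where $\vartheta$ has density $6t(1-t)$ on $[0,1]$. Then $\PP(j\in U)\le3h_j^2$ and $\PP(i\notin U)\le3(1-h_i)^2$. The probability that $U$ separates $i$ from $j$ is at most $6|h_i-h_j|(\varphi_i+|h_i-h_j|)$. By the Cauchy--Schwarz inequality, the mean of $\cut(U)$ is at most $6\mathcal C+6\sqrt{\mathcal C}\sqrt{L\mathcal C}$.
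\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By homogeneity we may assume $\|\widetilde S\|=1$. Take $w_j=\tilde\gamma_j^2$ in Section~\ref{sec:pfres}. By \eqref{eq:ident},
\[
\lambda^2\Tr[\widetilde SQ^2]=-\sum_j\delta_j\dot g_j,\qquad\lambda\Tr[\widetilde S(Q-\lambda Q^2)]=\sum_j\delta_j(w_jg_j+\dot g_j).
\]
By \eqref{eq:mdot}, the symmetry of $\Pi$ and the computation leading to \eqref{eq:logder},
\[
-\sum_j\delta_j\dot m_j=(\delta w)^\top(I+\Pi)^{-1}(\delta\one_\co)=\sum_jw_j\delta_j(1-h_j).
\]
Put $\Theta_x=\delta_x(w_x\Delta_x+\dot\Delta_x)$. Comparing \eqref{eq:risk} with \eqref{eq:req}, we find
\begin{equation}\label{eq:diff}
\hat r_\lambda-r_\lambda=-\frac{\alpha^2}{p}\sum_j\delta_j\dot\Delta_j+\frac{\sigma^2}{n\lambda}\sum_j\Theta_j .
\end{equation}
By \eqref{eq:Delta} and \eqref{eq:EDelta}, the first sum contributes the terms with $\lambda\Tr T$ in \eqref{eq:mean} and \eqref{eq:Lq}.

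For $x,y$ on opposite sides, put $\Theta_{xy}=\dot e_{xy}-\Pi_{xy}(\dot m_x+\dot m_y)$. Differentiating \eqref{eq:cons} and subtracting \eqref{eq:mdot} gives
\begin{equation}\label{eq:flow}
\Theta_x+\sum_y\Theta_{xy}=0,\qquad x\in V.
\end{equation}
In particular $\sum_j\Theta_j=\sum_i\Theta_i$. Since $\|\Theta_x\|_q\le C\sqrt v\,\delta_x$, this proves \eqref{eq:Lq}.

Now let $U\subset V$. Add \eqref{eq:flow} over the rows in $U$ and subtract it over the columns in $U$. The edges inside $U$ cancel, which leaves
\[
\sum_i\Theta_i=\sum_{i\notin U}\Theta_i+\sum_{j\in U}\Theta_j-\sum_{i\in U,\,j\notin U}\Theta_{ij}+\sum_{i\notin U,\,j\in U}\Theta_{ij}.
\]
By \eqref{eq:EDelta} and \eqref{eq:edge}, $|\EE\Theta_x|\le Cv\delta_x$ and $|\EE\Theta_{ij}|\le Cv\pi_{ij}$. Hence $|\EE\sum_j\Theta_j|\le Cv\cut(U)$. Lemma~\ref{lem:cut} and \eqref{eq:diff} now give \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
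The random and the deterministic bias are integrals of $\lambda^2/(x+\lambda)^2$ against finite positive measures on $[0,\infty)$ that do not depend on $\lambda$. The same holds for the variances, with the function $x/(x+\lambda)^2$. By dominated and monotone convergence, $\EE\hat r_\lambda\to\EE\hat r_0$, and $r_\lambda,\mathcal B_\lambda,\mathcal V_\lambda$ have limits in $[0,\infty]$. It suffices to show that $\mathcal V_0<\infty$, since we can then let $\lambda\downarrow0$ in \eqref{eq:mean}.

The unique positive solution of \eqref{eq:dyson} is a semialgebraic function of $\lambda$, so its coordinates have Puiseux expansions at zero. By \eqref{eq:logder}, $h$ has a limit $h^0$, and as $\lambda\downarrow0$ with the profile fixed,
\[
\delta_i\asymp\lambda^{1-h_i^0},\qquad\delta_j\asymp\lambda^{h_j^0},\qquad\pi_{ij}\asymp\lambda^{h_j^0-h_i^0}\quad\text{if }s_{ij}>0.
\]
We have $\mathcal C=\sum_j\int\lambda x(x+\lambda)^{-2}\mu_j(dx)\to0$. Since $L$ stays bounded, Lemma~\ref{lem:cut} forces $h^0=\one_U$ for some $U$. Each nonzero term of $\cut(U)$ is then of order $\lambda$, because the order $\lambda^{-1}$ is excluded by $\pi_{ij}\le1$. Thus $\mathcal C\le\cut(U)=O(\lambda)$, which means that $\mathcal V_0<\infty$.
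\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:ex}}

\begin{proof}[Proof of Corollary~\ref{cor:ds}]
The constant solution $t_i=t$, $T_j=\mathsf T$ of the iid system also solves \eqref{eq:dyson}, so $r_\lambda=r_\lambda^{\mathrm{iid}}$. With $c=p/n$, \eqref{eq:stoch} reads $\delta_j=1-t\mathsf T$ and $t=1-ct\mathsf T$. Hence $t\mathsf T\le\min(1,1/c)$ and $v\le s_{\max}$.

If $c<1$, then $\delta_i\ge1-c$ and $\frac1n\Tr T\le c/(1-c)$. If $c>1$, then $\delta_j\ge1-1/c$ and $\frac1n\Tr\widetilde T=t\mathsf T/\delta_j\le1/(c-1)$. In both cases $L$ is bounded by \eqref{eq:oneside}. The two expressions for $\mathcal C$ in the proof of Lemma~\ref{lem:cut} give $\mathcal V_\lambda\le\frac{\sigma^2}{n}\min\{\Tr T,\Tr\widetilde T\}$. Theorem~\ref{thm:risk} now proves the claim for $\lambda>0$. For $\lambda=0$, use Theorem~\ref{thm:zero} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
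Write $\mu=1-c$ and $s=s_{\max}$. Let $E$ be the orthogonal projection onto $\ker X^\top$, and let $E^{(j)}\succeq E$ be the same projection with column $j$ of $X$ deleted. As $\lambda\downarrow0$, we have $T_j\to1/\mu$, $t_i\to\mu$ and $\lambda\widetilde Q\to E$. Passing to the limit in Theorem~\ref{thm:res} shows that $\widehat\Sigma$ is almost surely invertible, that $\EE E_{ii}=\mu+O(s)$, and that $(\widehat\Sigma^{-1})_{jj}=1/\mu+O(\sqrt s)$ in $L^6$.

Let $S_j=\diag(s_{1j},\dots,s_{nj})$ and $A_j=S_j^{1/2}E^{(j)}S_j^{1/2}$, and let $z$ be column $j$ of $Z$. Then
\[
N_j:=1/(\widehat\Sigma^{-1})_{jj}=z^\top A_jz,\qquad\Tr[S_jE]=\Tr A_j-z^\top A_j^2z/N_j .
\]
Since $\sum_j\Tr[S_jE]=c(n-p)=p\mu$, we get $\sum_j\EE(N_j-\mu)=\sum_j\EE[z^\top A_j^2z/N_j]$. The identity $1/N-1/\mu=-(N-\mu)/\mu^2+(N-\mu)^2/(\mu^2N)$ then gives
\[
\EE\Tr\widehat\Sigma^{-1}-\frac p\mu=\frac1{\mu^2}\sum_j\EE\,\frac{(N_j-\mu)^2-z^\top A_j^2z}{N_j}.
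\]
The variable $N_j\le z^\top S_jz$ has bounded moments, so $N_j-\mu=O(\sqrt s)$ in $L^3$. Also $z^\top A_j^2z\le sN_j$. Replacing the denominator by $\mu$ therefore changes each summand by $O(s^{3/2})$. Given $A_j$, the variance of $N_j$ is $2\Tr A_j^2$. So the numerator has mean at least
\[
\EE\Tr A_j^2\ge\sum_is_{ij}^2(\EE E_{ii})^2=(\mu^2+O(s))\sum_is_{ij}^2 .
\]
Multiplying by $\sigma^2/n$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
By symmetry and uniqueness, the solution of \eqref{eq:dyson} for the piecewise constant profile is constant on classes. It therefore also solves the system for the block regular profile. The same holds for $h$, so the two equivalents agree. Each $\pi_{ij}$ is at most $1/d$ times its column sum within the block, which gives $v\le1/d$.

For classes $V_a,V_b$, put $N_a=|V_a|/(n+p)\ge d_*$ and $F_{ab}=(n+p)^{-1}\sum_{x\in V_a,\,y\in V_b}\Pi_{xy}$. The walk projects to a killed chain on at most $1/d_*$ classes, with transition probabilities $F_{ab}/N_a$ and the same lifetime.

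Consider all pairs $(N,F)$ such that $N$ is a probability vector satisfying the assumed separation, and $F$ is nonnegative, symmetric and bipartite with $\sum_bF_{ab}\le N_a$. They form a finite union of compact sets. Suppose that one of the corresponding chains were not almost surely killed. It would then have a nonempty set $\mathcal A$ of classes with $\sum_{b\in\mathcal A}F_{ab}=N_a$ for all $a\in\mathcal A$. Summing over the row classes of $\mathcal A$ and over its column classes shows that they have equal total weight, which is excluded. So the expected lifetime is finite on these compact sets. It is continuous there, and hence bounded.
\end{proof}

\end{document}
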